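# Online sparse PCA beyond the exponent 1/4: lower bounds for low-degree learners

Claude

*Autonomous unpublished manuscript*

## Abstract

In online sparse PCA, a learner predicts the entries of a $d\times d$ matrix for $T$ rounds and competes with the best $k$-sparse rank-one sign matrix. Hazan and Risteski proved a regret lower bound of roughly $kT^{1/4}$ for efficient improper learners, assuming planted clique is hard. They asked whether regret $O(kT^{1/4})$ can be attained.

We show unconditionally that it cannot be attained by *low-degree learners*, whose predictions are polynomials of degree $k^{\epsilon/300}$ in the labels seen so far. At a suitable horizon, every such learner has regret at least $k^{1-\epsilon}T^{1/4+1/2020}$. For $k^{1+\epsilon}\le T\le k^{5/3}$, it has regret at least $k^{-\epsilon}\sqrt{kT}$, which nearly matches the slow rate of matrix multiplicative weights.

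Both bounds extend to all polynomial-time learners if the testing problems we construct are hard. That assumption is new, and we do not derive it from planted clique.

## 1 Introduction

The square loss usually allows fast rates: against a finite class, exponential weights has regret logarithmic in the size of the class. When the class is too large to enumerate, one turns to an improper learner, and the fast rate may be lost.

Hazan and Risteski (2018) exhibited this loss in online sparse PCA. Regret $O(k\log d)$ is possible with unlimited computation, but under the planted clique conjecture efficient learners need regret about $kT^{1/4}$ at a horizon $T\approx k^4$. The efficient upper bound they point to is $O(k\sqrt T)$. They leave open whether their lower bound can be raised to $kT^{1/2-\epsilon}$, or whether some algorithm achieves $O(kT^{1/4})$.

Known tools dispose of the first possibility: they give regret $\tilde O(kT^{1/3})$ in polynomial time (Section 4). This leaves the following question:

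*Is the exponent $1/4$ a property of online sparse PCA, or only of the reduction from planted clique?*

There is a good reason to expect $1/4$ to be the truth. Suppose the comparator correctly predicts $kr$ queried signs. For $r\gg\sqrt k$, these entries contain on the order of $r^4$ four-cycles, each with sign product $+1$. A graph with $T$ edges has $O(T^2)$ four-cycles, so with random signs the signed count fluctuates by only $O(T)$. The count should therefore expose the comparator once $r\gg T^{1/4}$.

We show that an adversary can get past this barrier, at least against low-degree learners. The construction uses two ideas.

1. The adversary anticorrelates the labels in some columns outside the comparator's support, cancelling the comparator's second moments. This gives the $\sqrt{kT}$ bound at short horizons, but does not yet exceed $kT^{1/4}$.
2. The adversary queries the comparator's support *less* densely than the rest of the matrix, so that each informative label is surrounded by more noise. A sparse block this large would be conspicuous in an Erdős–Rényi graph. We hide it in a random intersection graph.

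The main work is to keep the cancellation effective when the learner combines the labels with the pattern of queries.

## 2 Overview of results

**Online sparse PCA.** In round $t=1,\dots,T$, the learner plays $X^t\in[-1,1]^{d\times d}$ with $\sum_{i,j}|X^t_{ij}|\le k^2$. The adversary reveals an entry $(i_t,j_t)$ and a label $y_t\in[-1,1]$. Writing $\hat y_t=X^t_{i_tj_t}$,

$$\mathrm{Regret}=\sum_t(\hat y_t-y_t)^2-\min_{u\in\{-1,0,1\}^d,\ \|u\|_0=k}\ \sum_t(u_{i_t}u_{j_t}-y_t)^2 .$$

The *history matrix* holds the most recent label of each entry, and $0$ at entries not yet queried. A learner has **degree $\Delta$** if its prediction for each entry $(i,j)$ is a polynomial $f_{ij}$ of degree at most $\Delta$ in the history matrix. The coefficients may depend arbitrarily on $i,j,k,d,T$ and on private randomness. Such a learner need not be efficient, and need not obey either constraint on $X^t$.

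Section 5 defines two instances, A and B. Each consists of a planted distribution $P$ and a null distribution $Q$ for a partially observed sign matrix $Y$. Our statements about general polynomial-time learners use the following assumption, for the relevant instance and value of $\epsilon$.

**Assumption 1.** *No randomized polynomial-time algorithm, given $k,T,Y$, distinguishes $P$ from $Q$ with both error probabilities at most $1/3$ for infinitely many $k$.*

**Theorem 1.** *Fix $0<\epsilon\le1/1000$ and let $k$ be sufficiently large. Every learner of degree at most $k^{\epsilon/300}$ satisfies the following against an oblivious adversary.*

1. *(The exponent exceeds $1/4$.) For some $d\le k^2$ and $T=\Theta(k^{505/132})$, its expected regret is at least*
$$k^{1-\epsilon}\,T^{\frac14+\frac1{2020}}.$$
2. *(Slow rate at short horizons.) For each $T\in[k^{1+\epsilon},k^4]$ and some $d=k^{O(1)}$, its expected regret is at least*
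$$k^{-\epsilon}\min\{\sqrt{kT},\ k^{6/7}T^{2/7}\}.$$

*Under Assumption 1, the same bounds hold for every polynomial-time learner.*

For $T\le k^{5/3}$, the minimum in part 2 is $\sqrt{kT}$. Under Assumption 1, this determines the optimal efficient regret in that range up to a factor $k^\epsilon$ and logarithms. We have not optimized the constant $1/2020$.

## 3 Prior work

### 3.1 Sparse PCA and online matrix prediction

Berthet and Rigollet (2013) connected statistical sparse PCA to planted clique. Awasthi et al. (2015) used planted clique for regret lower bounds in online local learning. The closest work to ours is Hazan and Risteski (2018), whose instance has uniformly random queries and independent noise outside the spike. Instance A gives up both features. The $\tilde O(\sqrt{kT})$ upper bound comes from Hazan, Kale and Shalev-Shwartz (2012).

Hiding a signal by matching moments is a standard technique (Diakonikolas, Kane and Stewart, 2017), as is the use of quiet planting to show that certification is hard (Bandeira, Kunisky and Wein, 2020). Instance B is a sparsely observed Boolean relative of the hard instances for planted sparse vectors and sparse singular values (Mao and Wein, 2021; Diakonikolas et al., 2024). Its fourth-moment threshold is the analogue of theirs. Random intersection graphs were introduced by Karoński, Scheinerman and Singer-Cohen (1999).

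### 3.2 Low-degree hardness

Low-degree polynomials are a common restricted model for testing (Hopkins, 2018) and estimation (Schramm and Wein, 2022). We work with the larger class of functions of low coordinate degree (Hopkins, 2018; Kunisky, 2024). To handle unbounded predictions, we apply Bessel's inequality in a space that includes the hidden variables, following Sohn and Wein (2025).

Low-degree lower bounds do not imply polynomial-time hardness in general (Holmgren and Wein, 2021; Mao, 2026). Our results are thus evidence for Assumption 1, and not a proof of it.

## 4 Part I: What efficient learners achieve

We first record the upper bounds against which Theorem 1 should be measured. They follow from standard arguments.

**Proposition 2.** *There is a polynomial-time learner with regret*
$$O\big(\min\{\sqrt{kT\log d},\ k^2\log d\}\big)\le O\big(kT^{1/3}\log^{2/3}d\big).$$

*Proof.* Let $\mathcal K$ be a convex set of positive semidefinite matrices of trace at most $k$ that contains $(k/d)I$. Hazan, Kale and Shalev-Shwartz (2012, Section 3.1) show that projected matrix multiplicative weights with step $\zeta$, on linear losses $M_t$ with $\zeta\|M_t\|\le1$, has regret at most
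$$\zeta\sum_t\langle X^t,M_t^2\rangle+k\log d/\zeta.$$
Define $\mathcal K$ by the additional constraints $X_{ii}\le1$ and $\sum|X_{ij}|\le k^2$. Linearize the loss as $M_t=(\hat y_t-y_t)(E_{i_tj_t}+E_{j_ti_t})$. Then $\|M_t\|\le4$ and $\langle X^t,M_t^2\rangle\le16$, which gives the first bound when $T\ge k\log d$. For smaller $T$ it is trivial.

For the second bound, keep a distribution $p_e$ on $\{-1,0,1\}$ for each entry $e$, starting from $p_e(\pm1)=1/(4d^2)$, and predict the means. After a query to $e$, multiply $p_e(a)$ by $\exp(-(a-y_t)^2/8)$ and normalize. Then project in total relative entropy onto $\sum_e(1-p_e(0))\le k^2$.

For a comparator $X^*$, the nonnegative potential $\sum_e\log(1/p_e(X^*_e))$ starts at $O(k^2\log d)$. The loss is $1/8$-exp-concave, so an update changes the potential by at most $-1/8$ times that round's regret. Projection does not increase it. This proves the second bound.

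Run whichever learner has the smaller bound, and use $\min\{a,b\}\le a^{2/3}b^{1/3}$. □

## 5 Part II: The lower bounds

Throughout, $k\to\infty$ and $C$ denotes an absolute constant that may change between uses. Put
$$\eta=k^{-\epsilon/10},\qquad D=\lfloor\eta^{-1/20}\rfloor.$$

The adversary works in an $m\times n$ off-diagonal block of a matrix of order $d=m+n+k+1$. About $s$ rows and $s$ columns of this block will support the comparator. The parameters are as follows.

| | Instance A | Instance B |
|---|---|---|
| scale | $q$, the largest even integer with $4q^{132}\le k$ | $r=\min\{(T/k)^{1/2},(T^2/k)^{1/7}\}$ |
| $s$ | $q^{132}$ | $\lfloor k/4\rfloor$ |
| $\sigma$ | $\eta$ | $\eta r/k$ |
| $n$ | $q^{256}$ | $\lceil kr\rceil$ |
| $m$ | $\lceil q^{252}/\eta\rceil$ | $\lfloor T/(8\sigma n)\rfloor$ |
| $N,\mu,\nu$ | $q^{26},\ q^{12},\ q^{11}$ | $\mu=\nu=0$, no $N$ |
| $p,\gamma$ | $p=\mu\nu/N=q^{-3},\ \gamma=q^{-5/2}$ | $p=\gamma=1$ |
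| $T$ | $\lceil8\sigma pmn\rceil$ | given |

In both instances, let
$$\rho_1=\frac sm,\quad \rho_2=\frac sn,\quad L=2\lceil2\sigma ps\rceil,\quad \theta=2\rho_2\gamma^2(L-1),\quad R=\sigma p\gamma s^2 .$$

In A we have $k\asymp q^{132}$ and $T\asymp q^{505}$, so
$$R=\eta q^{258.5}\asymp\eta kT^{1/4+1/2020}.$$
In B we have $R\asymp\eta kr$, $m\asymp T/(\eta r^2)$, and
$$k^{\epsilon/2}\le r\le k,\qquad kr^2\le T\le k^2r^2,\qquad kr^7\le T^2,\qquad r^4\le T. \tag{5.1}$$
Theorem 1 therefore follows from the next statement.

**Theorem 3** (Lower bounds; restated). *In either instance, every learner of degree at most $k^{\epsilon/300}$ has expected regret at least $R/2$ on some fixed sequence. Under Assumption 1, so does every polynomial-time learner.*

### 5.1 The adversary

Row $i$ has a *tag* $\alpha_i\in[N]^\mu$, and column $j$ has a tag $\beta_j\in[N]^\nu$. Set $G(\alpha,\beta)=1$ if exactly one coordinate of $\beta$ has a value occurring in $\alpha$, and $G(\alpha,\beta)=0$ otherwise. In B the tags are empty and $G\equiv1$. Each pair also has a variable $A_{ij}\in\{-1,0,1\}$, and
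$$Y_{ij}=G(\alpha_i,\beta_j)A_{ij}.$$

The adversary queries the pairs with $Y_{ij}\ne0$ in lexicographic order, with labels $Y_{ij}$, and stops after $T$ rounds. If rounds remain, it queries $(d,d)$ with label $0$.

**The null distribution $Q$.** All tags and all $A_{ij}$ are independent. Tags are uniform. Each $A_{ij}$ is a uniform sign with probability $\sigma$, and is $0$ otherwise.

**The planted distribution $P$.** Draw $w\in\{\pm1\}^N$ uniformly subject to $\sum_bw_b=0$. For a tag $a$ and $x\in[-1,1]$, define
$$\kappa_x(a)=\prod_l(1+xw_{a_l})=\sum_t x^te_t(a),\qquad \bar\kappa_x(a)=\sum_{t\le10,\ t\text{ even}}x^te_t(a),$$
where $e_t(a)$ is the elementary symmetric polynomial of degree $t$ in the signs $w_{a_l}$. The function $\kappa_x$ is a probability density with respect to the uniform law on tags. In B no $w$ is needed, and $\kappa_x=\bar\kappa_x=1$.

Given $w$, the rows and columns independently receive a type and a tag. We specify their joint densities.

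- A row is *planted* with density $\rho_1\kappa_1$, and *ordinary* with density $1+\rho_1\kappa_{-1}-2\rho_1\bar\kappa_1$. A planted row receives a uniform sign $u_i$.
- A column has one of the three special types $\mathsf t$ below with density $\pi_{\mathsf t}\kappa_{x_{\mathsf t}}$. It is *ordinary* with density $1-\theta-2\rho_2\bar\kappa_{1-\gamma}$. Each column receives a uniform sign $v_j$.

| type $\mathsf t$ | $\pi_{\mathsf t}$ | $x_{\mathsf t}$ | signs $z_{ij}$ used in column $j$ |
|---|---|---|---|
| spike | $\rho_2$ | $-(1-\gamma)$ | all equal to $v_j$ |
| mirror | $\rho_2$ | $1-\gamma$ | independent given $v_j$, with mean $v_j\gamma/(2-\gamma)$ |
| damping | $\theta$ | $0$ | successive coordinates of a uniform zero-sum vector in $\{\pm1\}^L$ |

The magnitudes $|A_{ij}|$ are independent Bernoulli$(\sigma)$ variables. If $Y_{ij}\neq0$, row $i$ is planted and column $j$ is special, set $A_{ij}=u_iz_{ij}$. All other signs are independent and uniform. A damping column that would need more than $L$ signs uses independent uniform signs instead.

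We check that the densities are nonnegative. In A,
$$\rho_1|\bar\kappa_1|\le\rho_1\mu^{10}\le\eta,\qquad \rho_2|\bar\kappa_{1-\gamma}|\le\rho_2\nu^{10}\le\eta,\qquad\theta\le16\eta.$$
In B, each of $\rho_1,\rho_2,\theta$ is $O(\eta)$. So both ordinary densities are at least $1-C\eta$.

We may therefore sample $P$ by first declaring each row and column *idle* independently with probability $1-C\eta$. Idle rows and columns are ordinary and have uniform tags, independent of $w$.

**The cancellations.** Summing over types, the row and column tags have densities
$$\lambda_1=1+2\rho_1\sum_{t\ge12,\ t\text{ even}}e_t,\qquad \lambda_2=1+2\rho_2\sum_{t\ge12,\ t\text{ even}}(1-\gamma)^te_t. \tag{5.2}$$

Let $c_{\mathsf t}(\ell)$ be the mean of a product of $\ell\le L$ distinct signs $z_{ij}$ in a column of type $\mathsf t$. It vanishes for odd $\ell$. For even $\ell$, its three values are
$$1,\qquad\Big(\frac\gamma{2-\gamma}\Big)^\ell,\qquad(-1)^{\ell/2}\prod_{a=1}^{\ell/2}\frac{2a-1}{L-2a+1}.$$
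The last formula follows by generating the zero-sum vector from a uniform perfect matching with opposite signs on each pair.

The three numbers $\pi_{\mathsf t}c_{\mathsf t}(2)(1+x_{\mathsf t})^2$ are $\rho_2\gamma^2$ times $1,1,-2$. Hence
$$\sum_{\mathsf t}\pi_{\mathsf t}c_{\mathsf t}(2)(1+x_{\mathsf t})^2\,\varphi(x_{\mathsf t})=0\quad\text{for every affine }\varphi. \tag{5.3}$$
The damping columns cancel the constant term, and the mirror columns cancel the linear term.

Since $2D/L\le\gamma^2$, for even $2\le\ell\le D$ the damping moment has absolute value at most $\gamma^{\ell-2}/(L-1)$. Consequently,
$$\sum_{\mathsf t}\pi_{\mathsf t}|c_{\mathsf t}(\ell)|(1+x_{\mathsf t})^b\le4\rho_2\gamma^b\qquad(0\le b\le\ell). \tag{5.4}$$

**Overflow.** Let $\mathcal O$ be the event that some column of $Y$ has more than $L$ nonzero entries in planted rows, or more than $T/n$ nonzero entries in total. Given $w$ and the column's tag, both counts are binomial. Their means are at most $2\sigma ps\le L/2$ and $3\sigma pm\le T/(2n)$. Since $T/n\ge L$, the Chernoff bound gives
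$$P(\mathcal O)\le2ne^{-L/6}. \tag{5.5}$$

### 5.2 Two lemmas, and why they suffice

Let $\mathcal F_D$ be the span of the functions that depend on at most $D$ of the variables $\alpha_i,\beta_j,A_{ij}$. Write $\|f\|^2=\mathbb E_Qf^2$.

For each tag, fix an orthonormal basis containing the constant $1$. For $A_{ij}$, use the basis
$$1,\qquad A_{ij}/\sqrt\sigma,\qquad (A_{ij}^2-\sigma)/\sqrt{\sigma(1-\sigma)}.$$
For a product $\chi$ of such functions, let $|\chi|$ count its nonconstant factors, and let $V(\chi)$ be the set of rows and columns they touch. The products with $|\chi|\le D$ form an orthonormal basis of $\mathcal F_D$.

Their number and their sup norms are at most $\exp(O(D(\mu+1)\log k))=e^{o(L)}$. In particular,
$$\|f\|_\infty\le e^{o(L)}\|f\|\qquad(f\in\mathcal F_D). \tag{5.6}$$

The *gain* of a sequence of predictions is $\sum_t(2\hat y_ty_t-\hat y_t^2)$, its improvement over always predicting zero. Regret is the best comparator's gain minus the learner's gain.

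**Lemma 4.** *Under $P$, with probability $1-o(1)$, some comparator has gain at least $(1-o(1))R$.*

**Lemma 5.** *Uniformly over $f\in\mathcal F_D$,*
$$\text{(a)}\quad|\mathbb E_Pf-\mathbb E_Qf|\le o(1)\|f\|,\qquad\qquad\text{(b)}\quad\mathbb E_Pf^2\ge(1-o(1))\|f\|^2 .$$

We first deduce the theorem from these lemmas.

*Proof of Theorem 3.* Take a low-degree learner and fix its randomness. Let $g_{ij}=f_{ij}Y_{ij}$, where $f_{ij}$ is evaluated on the entries of $Y$ preceding $(i,j)$. Each entry of $Y$ depends on three variables, so $g_{ij}\in\mathcal F_D$.

The function $g_{ij}$ is odd in $A_{ij}$, and the earlier functions do not depend on $A_{ij}$. Under $Q$, the $g_{ij}$ therefore have mean zero and are orthogonal. Put $W^2=\sum\|g_{ij}\|^2$.

Outside $\mathcal O$, the learner's gain is at most $\sum(2g_{ij}-g_{ij}^2)$. By (5.5) and (5.6), stopping early on $\mathcal O$ changes the expectation of this sum by at most $o(1)(1+W^2)$. Apply Lemma 5(a) to $\sum g_{ij}$ and Lemma 5(b) to each $g_{ij}$. The expected gain under $P$ is at most
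$$o(1)W-(1-o(1))W^2+o(1)\le o(1).$$

A comparator supported on the $k$ unused coordinates always has gain zero. So by Lemma 4, the expected regret under $P$ is at least $(1-o(1))R$. Averaging over the learner's randomness, some fixed sequence gives expected regret at least $R/2$.

Now suppose a polynomial-time learner has expected regret at most $R/2$ on every fixed sequence. Given $Y$, run it $T^3$ times independently on the resulting sequence, and let $\Gamma$ be its average gain. Answer "planted" if $\Gamma\ge R/4$.

Under $P$, this answer is given with probability $1-o(1)$, by Lemma 4 and Chebyshev's inequality. Under $Q$, the nonzero labels are independent uniform signs given the query positions. Since $\cosh a\le e^{a^2/2}$, each run satisfies $\mathbb E\exp(\mathrm{gain}/2)\le1$. By Jensen's and Markov's inequalities, $Q(\Gamma\ge R/4)\le e^{-R/8}$. If this happens for infinitely many $k$, it contradicts Assumption 1. □

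*Proof of Lemma 4.* With probability $1-o(1)$, there are at most $2s$ planted rows and at most $2s$ spike columns, and $\mathcal O$ does not occur. Give these coordinates the values $u_i$ and $v_j$, and use unused coordinates to bring the support to size $k$. The gain of this comparator is the number $Z$ of nonzero entries of $Y$ between planted rows and spike columns.

In A, fix a planted row whose tag has $a$ distinct values. Each coordinate of a spike column's tag hits those values with probability $\xi=\gamma a/N$. Thus $G=1$ with probability $\nu\xi(1-\xi)^{\nu-1}=(1-o(1))\nu\xi$. As $\mathbb Ea=(1-o(1))\mu$, we get $\mathbb E[Z\mid w]=(1-o(1))R$. In B the mean is exactly $R$.

Given $w$, pairs sharing neither a row nor a column contribute independently. The conditional variance is therefore at most $\sigma s^2+2\sigma^2s^3=o(R^2)$. Chebyshev's inequality finishes the proof. □

Lemma 5 rests on the following estimate.

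**Lemma 6.** *Uniformly over sets $V$ of at most $2D$ rows and columns,*
$$\sum_{1\le|\chi|\le D,\ V(\chi)\cap V=\emptyset}D^{|\chi|}\,\mathbb E_P[\chi\mid V\text{ is idle}]^2=o(1).$$

*Proof of Lemma 5.* Write $f=\sum f_\chi\chi$. Part (a) follows from Cauchy–Schwarz and Lemma 6 with $V=\emptyset$.

For (b), let $\mathcal I_\chi$ be the event that $V(\chi)$ is idle. Its probability is at least $(1-C\eta)^{2D}=1-o(1)$. Conditional on a set being idle, the variables touching it have their null distribution and are independent of the remaining variables. Hence the functions $\chi\mathbf 1_{\mathcal I_\chi}/\sqrt{P(\mathcal I_\chi)}$ are orthonormal under $P$. Bessel's inequality gives
$$\mathbb E_Pf^2\ge(1-o(1))\sum_{|\chi|\le D}\mathbb E_P[f\chi\mid\mathcal I_\chi]^2 .$$

The same independence shows that
$$\mathbb E_P[f\chi\mid\mathcal I_\chi]=f_\chi+\delta_\chi,\qquad\delta_\chi=\sum_{\psi\ne1,\ V(\psi)\cap V(\chi)=\emptyset}f_{\chi\psi}\,\mathbb E_P[\psi\mid\mathcal I_\chi].$$
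By Cauchy–Schwarz and Lemma 6,
$$\sum_\chi\delta_\chi^2\le o(1)\sum_{\chi,\psi}D^{-|\psi|}f_{\chi\psi}^2\le o(1)(1+1/D)^D\|f\|^2 .$$
The triangle inequality in $\ell_2$ now gives (b). □

### 5.3 Bounding the coefficients

We now prove Lemma 6. We first express each coefficient in terms of a bipartite graph, and then square it using two independent copies of $w$.

For a bipartite graph $H$ without isolated vertices, let $I$ and $J$ be its rows and columns. Let $|H|$ be its number of edges, and $\ell_j$ the degree of column $j$. Call $H$ *even* if all its degrees are even.

Condition on $w$, the types, the tags and the magnitudes $|A_{ij}|$. Outside $\mathcal O$, the mean of $\prod_{(i,j)\in H}A_{ij}$ is zero unless $H$ is even. If $H$ is even, the mean is
$$\prod_{(i,j)\in H}|A_{ij}|G(\alpha_i,\beta_j)\ \prod_{i\in I}\mathbf 1[i\text{ planted}]\ \prod_{j\in J}c_{\mathrm{type}(j)}(\ell_j),$$
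with $c=0$ for ordinary columns.

Let $\hat\chi$ be the expectation of $\chi$ obtained by using this rule on $\mathcal O$ as well. It is unaffected by conditioning on a set $V$ disjoint from $V(\chi)$ being idle. It differs from $\mathbb E_P[\chi\mid V\text{ is idle}]$ by at most $4P(\mathcal O)\|\chi\|_\infty$. By (5.5), it is enough to prove
$$\sum_{1\le|\chi|\le D}D^{|\chi|}\hat\chi^2=o(1). \tag{5.7}$$

If $\chi$ has a factor $A_{ij}^2-\sigma$, then $\hat\chi=0$. Otherwise $\chi=\psi(\alpha,\beta)\prod_H(A_{ij}/\sqrt\sigma)$, and only even $H$ contribute. Put $\Lambda_\ell=\sum_{\mathsf t}\pi_{\mathsf t}c_{\mathsf t}(\ell)\kappa_{x_{\mathsf t}}$. With expectations over uniform tags,
$$\hat\chi=\sigma^{|H|/2}\,\mathbb E_{w,\alpha,\beta}\Big[\psi\prod_{H}G(\alpha_i,\beta_j)\prod_{i\in I}\rho_1\kappa_1(\alpha_i)\prod_{j\in J}\Lambda_{\ell_j}(\beta_j)\prod_{i\notin I}\lambda_1(\alpha_i)\prod_{j\notin J}\lambda_2(\beta_j)\Big].$$

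Let $\tilde w$ be an independent copy of $w$, mark functions built from it with a tilde, and set $\tau=\langle w,\tilde w\rangle/N$. In B, set $\tau=0$. Define
$$\Psi_j=\mathbb E_\beta\Big[\Lambda_{\ell_j}(\beta)\tilde\Lambda_{\ell_j}(\beta)\prod_{i:(i,j)\in H}G(\alpha_i,\beta)\Big],$$
$$\Phi_H=\sigma^{|H|}\,\mathbb E_\alpha\Big[\prod_{i\in I}\rho_1^2\kappa_1(\alpha_i)\tilde\kappa_1(\alpha_i)\prod_{j\in J}\Psi_j\Big].$$

Also let $K_1$ and $K_2$ be the means of $(\lambda_1-1)(\tilde\lambda_1-1)$ and $(\lambda_2-1)(\tilde\lambda_2-1)$ over a uniform tag. Since $w$ and $\tilde w$ sum to zero, (5.2) gives
$$|K_1|\le4\rho_1^2\sum_{t\ge12}\binom\mu t|\tau|^t,\qquad|K_2|\le4\rho_2^2\sum_{t\ge12}\binom\nu t|\tau|^t. \tag{5.8}$$

Fix $H$, together with the $a$ rows and $b$ columns outside $H$ on whose tags $\psi$ is nonconstant. By Parseval's identity, the sum of $\hat\chi^2$ over all such $\psi$ is $\mathbb E_{w,\tilde w}[\Phi_HK_1^aK_2^b]$. An even graph has $|I|,|J|\le|H|/2$, so $|\chi|\le2|H|+a+b$. The left side of (5.7) is thus at most
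$$\mathbb E_{w,\tilde w}\sum_{\substack{H\text{ even};\ |H|,a,b\le D\\(H,a,b)\ne(\emptyset,0,0)}}D^{2|H|}|\Phi_H|\,(Dm|K_1|)^a(Dn|K_2|)^b. \tag{5.9}$$

The cancellation (5.3) enters through the next lemma.

**Lemma 7.** *Let $H$ be even with $1\le|H|\le D$. In instance A, assume $|\tau|\le D/\sqrt N$. Then*
$$m^{|I|}n^{|J|}|\Phi_H|\le(C\eta D^2)^{|H|}.$$

*Proof of Lemma 6, given Lemma 7.* First consider $\tau$ as in Lemma 7. For $1\le h\le D$,
$$\sum_{|H|=h}m^{-|I|}n^{-|J|}\le\sum_{a,b\le h}(ab)^h\le(4D^2)^h.$$
Hence
$$\sum_{H\ne\emptyset}D^{2|H|}|\Phi_H|\le\sum_{h\ge1}(C\eta D^6)^h=o(1).$$

In B we have $K_1=K_2=0$, and the proof is complete. In A, (5.8) gives
$$Dm|K_1|\le CD\eta q^{12}(D/q)^{12}=o(1),\qquad Dn|K_2|\le CDq^8(D/q^2)^{12}=o(1).$$
So these values of $\tau$ contribute $o(1)$ to (5.9).

It remains to treat $y:=\sqrt N|\tau|>D$ in A. For either kind of tag, $\mathbb E[\kappa_x\tilde\kappa_{\tilde x}]\le e^{\mu|\tau|}$. Thus $|\Phi_H|\le e^{D\mu|\tau|}$ and $|K_1|,|K_2|\le e^{\mu|\tau|}$. The sum in (5.9) is at most $k^{O(D)}e^{3Dy/q}\le k^{O(D)}e^y$.

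The overlap $\tau$ is the average of $\tilde w$ over the $N/2$ positions where $w=1$. Hoeffding's inequality for sampling without replacement gives $\Pr[y\ge t]\le2e^{-t^2/4}$. The remaining contribution is therefore $k^{O(D)}e^{-\Omega(D^2)}=o(1)$. □

*Proof of Lemma 7 for instance B.* Here $\Psi_j=\Lambda_{\ell_j}^2$. By (5.3), $\Lambda_2=0$, so we may assume that every column has degree at least $4$. By (5.4), $n\Psi_j\le16s^2/n\le16k/r$.

Let $M=k^2r^2/T$. By (5.1) and the choice of $m$, we have $M\ge1$ and $m\rho_1^2\le M$. Since $|I|\le\sum_j\ell_j/2$,
$$m^{|I|}n^{|J|}|\Phi_H|\le\prod_{j\in J}\frac{16k}r(M\sigma^2)^{\ell_j/2}=\prod_{j\in J}16\eta^{\ell_j}\,\frac kr\Big(\frac{r^4}T\Big)^{\ell_j/2}\le(2\eta)^{|H|}.$$
The last step uses $\ell_j\ge4$, $r^4\le T$ and $kr^7\le T^2$. □

In instance A, each row of $H$ costs a factor $m\rho_1^2\le q^{12}$. Each row has at least two edges, so we aim to recover $q^{-6}$ per edge from the columns. This can fail when many row tags share a value, but we will see that such rows are rare enough to offset their own cost.

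*Proof of Lemma 7 for instance A.* Let $U=\{b:w_b=\tilde w_b=1\}$, so that $|U|=(1+\tau)N/4\ge N/5$. The function $\kappa_1\tilde\kappa_1$ is $(1+\tau)^\mu\le2$ times the density of a uniform element of $U^\mu$. Hence
$$m^{|I|}n^{|J|}|\Phi_H|\le\eta^{|H|}(2q^{12})^{|I|}\ \mathbb E\prod_{j\in J}n|\Psi_j|, \tag{5.10}$$
where the row tags are now independent and uniform in $U^\mu$.

**Step 1: collisions among row tags.** Expose the coordinates of these tags one at a time, row after row. Call a coordinate a *repeat* if its value has appeared before. Each coordinate is a repeat with conditional probability at most $5D\mu/N$.

Let $\mathcal E$ be the event that there are at most $D^2$ repeats. A union bound gives
$$\Pr[\mathcal E^c]\le(5D^2\mu^2/N)^{D^2}\le q^{-D^2}.$$
We always have $|\Psi_j|\le(1+|\tau|)^\nu\le2$. So $\mathcal E^c$ contributes at most $\eta^{|H|}k^{O(D)}q^{-D^2}\le\eta^{|H|}$ to (5.10).

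Call a row *bad* if its tag contains a value present in two earlier rows, and *good* otherwise. No value occurs in three good rows. As long as there have been at most $D^2$ repeats, the next row is bad with conditional probability at most $5D^2\mu/N\le q^{-12}$. If $I_{\rm bad}$ is the set of bad rows, it follows that
$$\mathbb E\big[q^{12|I_{\rm bad}|}\mathbf 1_{\mathcal E}\big]\le2^{|I|}. \tag{5.11}$$

We will show that on $\mathcal E$, a column with $\ell$ neighbors, of which $\ell^*$ are good, satisfies
$$n|\Psi_j|\le(CD^2)^\ell q^{-6\ell^*}. \tag{5.12}$$

Fix two types with biases $x$ and $\tilde x$, and put $\phi=(1+x)(1+\tilde x)$. The measure with density $\kappa_x\tilde\kappa_{\tilde x}$ is the $\nu$-fold product of a measure on $[N]$. That measure has total mass $1+x\tilde x\tau$ and gives mass $\phi/N$ to each point of $U$.

Let $F(x,\tilde x)$ be the product measure of the set of $\beta$ with $G(\alpha_i,\beta)=1$ for all $\ell$ neighbors $i$. Then
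$$\Psi_j=\sum_{\mathsf t,\mathsf t'}\pi_{\mathsf t}c_{\mathsf t}(\ell)\,\pi_{\mathsf t'}c_{\mathsf t'}(\ell)\,F(x_{\mathsf t},x_{\mathsf t'}).$$

**Step 2: columns with $\ell\ge4$.** Partition the neighbors according to which coordinate of $\beta$ hits their tag. Suppose the partition has $a$ singletons and $b$ larger blocks. The coordinate serving a singleton has at most $\mu$ possible values. On $\mathcal E$, the coordinate serving a larger block has at most $D^2$.

This partition therefore contributes at most $2(p\phi)^{a+b}(D^2/\mu)^b$ to $F$. By (5.4), its contribution to $n|\Psi_j|$ is at most
$$32\,n\rho_2^2\,(p\gamma^2)^{a+b}(D^2/\mu)^b=32D^{2b}q^{8-8a-20b}. \tag{5.13}$$

Each larger block contains at most two good rows, so $\ell^*\le a+2b$. Either $b\ge1$, or $b=0$ and $a=\ell\ge4$. In both cases,
$$8-8a-20b\le-6(a+2b)\le-6\ell^*.$$
There are at most $D^\ell$ partitions, and $2b\le\ell$. This proves (5.12) for $\ell\ge4$.

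**Step 3: columns with $\ell=2$.** Let $a_1,a_2\le\mu$ count the values occurring only in the first and only in the second of the two tags. Let $a_{12}\le D^2$ count their common values, and put
$$B=1+x\tilde x\tau-\phi\,(a_1+a_2+a_{12})/N.$$
Then
$$F(x,\tilde x)=\frac{\nu(\nu-1)a_1a_2}{N^2}\,\phi^2B^{\nu-2}+\frac{\nu a_{12}}N\,\phi B^{\nu-1}.$$

The second term is the case $a=0$, $b=1$ of (5.13), so it contributes at most $32D^2q^{-12}$.

For the first term, $\nu|B-1|\le Dq^{-2}+8p=O(Dq^{-2})$. Hence
$$B^{\nu-2}=1+(\nu-2)(B-1)+O(D^2q^{-4}).$$
For fixed $\tilde x$, the expression $1+(\nu-2)(B-1)$ is affine in $x$. By (5.3), its contribution to $\Psi_j$ is exactly zero. By (5.4), the remainder contributes to $n|\Psi_j|$ at most
$$C\,n\rho_2^2\,(p\gamma^2)^2D^2q^{-4}=CD^2q^{8-16-4}=CD^2q^{-12}.$$
Since $\ell^*\le2$, this proves (5.12) for $\ell=2$.

**Step 4: combining the columns.** Every good row has degree at least two. Multiplying (5.12) over the columns gives, on $\mathcal E$,
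$$\prod_{j\in J}n|\Psi_j|\le(CD^2)^{|H|}\,q^{-12|I|}\,q^{12|I_{\rm bad}|}.$$
Substitute this into (5.10) and apply (5.11). Together with the contribution of $\mathcal E^c$, the result is at most $(C\eta D^2)^{|H|}$. □

This completes the proofs of Lemmas 5 and 6, and hence of Theorems 3 and 1.

## 6 Conclusion

Low-degree learners cannot achieve regret $\tilde O(kT^{1/4})$ in online sparse PCA. At horizons between $k^{1+\epsilon}$ and $k^{5/3}$, they cannot beat $\sqrt{kT}$ by more than a factor $k^\epsilon$, a rate that efficient learners reach, up to a logarithm, without using the curvature of the loss. Under Assumption 1, the best exponent $a$ in a polynomial-time guarantee $\tilde O(kT^a)$ lies between $1/4+1/2020$ and $1/3$.

We have not determined this exponent. It also remains open whether any exponent above $1/4$ can be derived from planted clique alone.
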